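# Long transients and spontaneous recall in extremely diluted neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel dynamics of asymmetrically diluted Hopfield and Blume-Emery-Griffiths (BEG) networks with $N$ neurons, $c$ inputs per neuron and $p=\lfloor\alpha c\rfloor$ patterns is studied at fixed positive temperature. We prove that each step obeys the mean-field law up to an error $c^{O(1)}N^{-1/2}$, for a number of steps proportional to $c$. Two consequences are derived for $(\ln N)^3\le c\le\exp[(\ln N)^{1/3}]$. In the whole retrieval phase of the Hopfield network, a random initial state condenses with high probability on a single stored pattern. This happens after a plateau of length of order $p/\ln p$ with Gumbel fluctuations, and the smallest random cue that selects a given pattern is determined sharply. In the BEG network, under explicit stability conditions, the plateau at a fluctuation-retrieval saddle with unstable eigenvalue $\lambda_\parallel$ lasts $(1+o(1))\ln N/(2\ln\lambda_\parallel)$ steps.

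## I. Introduction

An attractor neural network is judged by which initial states it brings to a stored pattern and by how long this takes [1]. These questions are harder than the existence of retrieval states, since mixtures of patterns can be attractors too [2]. The main solvable case is the extremely diluted asymmetric network of Derrida, Gardner and Zippelius [3], whose multi-state versions are reviewed in [4]. When each of $N$ neurons has $c$ inputs, the ancestors of a neuron form a tree for a time of order $\ln N/\ln c$. During that time the overlap with a condensed pattern obeys a closed recursion.

Bollé, Dominguez, Erichsen, Korutcheva and Theumann [5] iterated this recursion for the three-state BEG network [6]. They saw that an initial overlap of $10^{-5}$ can end in retrieval, after a long plateau near a saddle point with a fluctuation overlap but no retrieval overlap. Their curves raise the question of what happens when the cue is removed altogether.

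The recursion then predicts that nothing is recalled. A finite network, however, has accidental overlaps of order $N^{-1/2}$ with every pattern. These need about $\ln N$ steps to grow, by which time the tree picture has failed. From a random state they also grow together, so that no single pattern is condensed. The recursion therefore gives neither the duration of the transients nor the size of the basins of attraction.

We first show that, at positive temperature, the mean-field dynamics stays accurate almost to the scale $N^{-1/2}$ for a time proportional to $c$ (Theorem 1). The reason is that the trajectory reveals very little about any single synapse during that time. We then take $(\ln N)^3\le c\le\exp[(\ln N)^{1/3}]$. Theorem 2 gives the length of the plateau found in [5], under stability conditions that also involve the non-condensed patterns.

Our main result, Theorem 3, concerns the two-state network anywhere in its retrieval phase. A random state first reaches a plateau that the single-pattern equations do not contain, on which all overlaps are small but the sum of their squares is not. After a time of order $p/\ln p$, exactly one pattern condenses. A random cue decides which one when its overlap exceeds $[2\ln p/((1-\lambda^{-2})N)]^{1/2}$ by a fixed factor, where $\lambda$ is the slope of the recursion at the origin. It fails when it is smaller by a fixed factor.

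Rigorous mean-field limits for dense asymmetric couplings over fixed times were obtained in [7,8], with rates in [9]. As in [7], we use the fact that the average over couplings factorizes over neurons. For dense Gaussian matrices, message passing has been followed from a random start for a growing number of steps [10]. Logarithmic exit times from unstable points are classical [11]. The victory of the largest initial coordinate, and slow escape caused by a vanishing linear drift, are known from tensor decomposition and stochastic gradient descent [12–14]. Step 3 of the proof of Theorem 3 uses that mechanism. What is added here is the control of a fixed sparse wiring at the necessary precision and times, together with the resulting laws.

Section II defines the networks. Section III establishes the macrodynamics, Sec. IV states and proves the results on transients, and Sec. V lists what remains open.

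## II. The Model

The BEG network has neurons $\sigma_i\in S=\{0,\pm1\}$, $i=1,\dots,N$, and $p=\lfloor\alpha c\rfloor$ patterns. The entries $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise, where $0<a<1$. Their fluctuations are $\eta_i^\mu=((\xi_i^\mu)^2-a)/(a(1-a))$. We regard $\xi_i$ and $\eta_i$ as vectors in $\mathbb R^p$ and put
$$J_{ij}=\frac{\xi_i\cdot\xi_j}{a^2c},\qquad K_{ij}=\frac{\eta_i\cdot\eta_j}{c}\quad(i\ne j),\qquad J_{ii}=K_{ii}=0 .$$

Each neuron has a *row* $r=(r_1,\dots,r_c)$ of inputs, drawn independently and uniformly from $\{1,\dots,N\}$. The rows form the *wiring*, which is drawn once and never changed. All neurons are updated in parallel and independently, with probabilities
$$\pi_i(s|r,\sigma)\propto e^{\beta(hs+\theta s^2)},\qquad h=\sum_kJ_{ir_k}\sigma_{r_k},\qquad\theta=\sum_kK_{ir_k}\sigma_{r_k}^2 . \tag{1}$$
Here $\beta=a/T\in(0,\infty)$. The *two-state* (Hopfield) network is defined in the same way with $S=\{\pm1\}$, $a=1$ and $K=0$.

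The retrieval overlaps, fluctuation overlaps and activity are
$$m=\frac1{aN}\sum_i\xi_i\sigma_i\in\mathbb R^p,\qquad l=\frac1N\sum_i\eta_i\sigma_i^2\in\mathbb R^p,\qquad q=\frac1N\sum_i\sigma_i^2 . \tag{2}$$
Only $m$ is used in the two-state case.

The parameters $a,\alpha,\beta$ are fixed and positive, and constants $C$ may depend on them. On $\mathbb R^p$ we write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $e_\mu$ for the unit vectors. For functions of the site, $\|x\|^2=N^{-1}\sum_ix_i^2$. The letters $Z,Z'$ denote independent standard Gaussians, and "w.h.p." means with probability tending to one as $N\to\infty$. Except in Theorem 1 we assume
$$(\ln N)^3\le c\le\exp[(\ln N)^{1/3}] . \tag{3}$$
In particular $c^{O(\ln c)}=N^{o(1)}$.

## III. Macrodynamics

### A. Beyond the tree approximation

Let $P_i(s|\sigma)=N^{-c}\sum_r\pi_i(s|r,\sigma)$. This is the update law that neuron $i$ would have with a freshly drawn row.

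**Theorem 1.** *For either network there are $\delta,C>0$ such that the following holds for all $N$ and $c$. Let the initial state be independent of the wiring given the patterns, and let $\phi_i:S\to[-1,1]$ depend only on the patterns. Then for $t\le\delta c$,*
$$\mathbb E\Big[\frac1N\sum_i\Big(\phi_i(\sigma_{i,t+1})-\sum_s\phi_i(s)P_i(s|\sigma_t)\Big)\Big]^2\le\frac{C(1+t)^2c^5}{N}.$$

*Proof.* Fix the patterns and let $\mathcal F_n$ be generated by $\sigma_0,\dots,\sigma_n$. The joint law of wiring and trajectory factorizes over the rows. Given $\mathcal F_n$, the rows are therefore independent, with laws
$$\nu_{i,n}(r)\propto\prod_{u<n}\pi_i(\sigma_{i,u+1}|r,\sigma_u).$$
It follows that, given $\mathcal F_{n-1}$, the states $\sigma_{i,n}$ are independent. So are the measures $\nu_{i,n}$, and their means are $\nu_{i,n-1}$.

Put $H_{i,\sigma}(r)=\sum_s\phi_i(s)\pi_i(s|r,\sigma)$. The sum over $i$ in the theorem equals
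$$\sum_i\big[\phi_i(\sigma_{i,t+1})-\nu_{i,t}H_{i,\sigma_t}\big]+\sum_{n=1}^t\sum_i(\nu_{i,n}-\nu_{i,n-1})H_{i,\sigma_t}. \tag{4}$$
The first part has mean square at most $N$. In the $n$th term of the second part we replace $\sigma_t$ by a supremum over all $\sigma\in S^N$. By Gaussian symmetrization [15], the mean square of that term is at most $2\pi\,\mathbb E\sup_\sigma X_\sigma^2$, where
$$X_\sigma=\sum_iZ_i\,\nu_iH_{i,\sigma},\qquad\nu_i=\nu_{i,n},$$
and the $Z_i$ are independent standard Gaussians.

We compare $X$ with a process whose supremum is explicit. Give the pair $(i,j)$ the label
$$\omega_{ij}=\Big(\xi_i\cdot\xi_j,\ \sum_\mu(\xi_i^\mu\xi_j^\mu)^2,\ \sum_\mu(\xi_j^\mu)^2\Big),$$
with a separate label for $j=i$. For fixed $i$ the label determines $J_{ij}$ and $K_{ij}$. The number $\ell$ of pairs $(\omega,s)$ is at most $Cc^3$. Write a row as $(j,r')$, where $r'$ consists of its last $c-1$ inputs, and set
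$$A_{i,r',\omega,s}(\sigma)=\sum_j\nu_i(j|r')\,\mathbf 1\{\omega_{ij}=\omega,\ \sigma_j=s\}.$$

Change $\sigma$ into $\sigma'$ in one input slot of $H_{i,\sigma}$ at a time. Given the other inputs, the function of the remaining input $j$ is bounded by one and depends only on $\omega_{ij}$ and the state of $j$. Since $\nu_i$ is symmetric in the slots, the Cauchy-Schwarz inequality gives
$$|\nu_i(H_{i,\sigma}-H_{i,\sigma'})|^2\le c^2\ell\sum_{r',\omega,s}\nu_i(r')\,|A_{i,r',\omega,s}(\sigma)-A_{i,r',\omega,s}(\sigma')|^2 .$$
Thus the increments of $X$ have no larger variance than those of
$$Y_\sigma=c\sqrt\ell\sum_jG_{j,\sigma_j},\qquad G_{j,s}=\sum_{i,r'}\sqrt{\nu_i(r')}\,\nu_i(j|r')\,Z_{i,r',\omega_{ij},s},$$
built from new independent standard Gaussians. By the Sudakov-Fernique inequality [15], $\mathbb E_Z\sup X\le\mathbb E_Z\sup Y$. The supremum of $Y$ is taken site by site, so
$$\mathbb E_Z\sup Y\le Cc\sqrt\ell\sum_j(\operatorname{Var}G_{j,1})^{1/2}\le Cc\sqrt\ell\,\Big(\sum_i\chi_i\Big)^{1/2},\qquad\chi_i=N\sum_{j,r'}\nu_i(r')\nu_i(j|r')^2 .$$
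Each $X_\sigma$ has variance at most $N$. Symmetry and the Gaussian Poincaré inequality then give
$$\mathbb E_Z\sup X^2\le CN+Cc^2\ell\sum_i\chi_i . \tag{5}$$

It remains to bound $\mathbb E\chi_i$. Let $(j_0,r')$ be the true row of $i$, and let $\mathcal L(j)=\prod_{u<n}\pi_i(\sigma_{i,u+1}|(j,r'),\sigma_u)$. Since $\nu_i$ is the conditional law of the true row, Jensen's inequality gives
$$\mathbb E\chi_i=\mathbb E\frac{\mathcal L(j_0)}{N^{-1}\sum_j\mathcal L(j)}\le\frac1N\sum_j\mathbb E\frac{\mathcal L(j_0)}{\mathcal L(j)} .$$
Put $w_{ij}=|J_{ij}|+|K_{ij}|$. Replacing $j_0$ by $j$ changes the exponent in (1) by a function $\Delta(s)$ with $|\Delta|\le\beta(w_{ij_0}+w_{ij})$. Given the wiring and the past, each factor of $\mathcal L(j_0)/\mathcal L(j)$ has mean $\mathbb E_\pi e^{\Delta}\,\mathbb E_\pi e^{-\Delta}$. By Hoeffding's lemma this is at most $\exp[\beta^2(w_{ij_0}+w_{ij})^2]$. Hence
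$$\mathbb E\chi_i\le\frac1N\sum_j\exp(4\beta^2n\,w_{ij}^2).$$

We now average over the patterns. Both $J_{ij}$ and $K_{ij}$ are sums of $p$ independent centered terms of size $O(1/c)$, so they are sub-Gaussian with variance parameter $O(1/c)$. Thus $\mathbb E\chi_i\le2$ for $n\le\delta c$, if $\delta$ is small. Equations (4) and (5) finish the proof. ∎

### B. Equations for the overlaps

From now on the initial neurons are independent given the patterns. Let $x_{i,t}$ be the mean of $s$ under $P_i(\cdot|\sigma_{t-1})$, or under the initial law of neuron $i$ if $t=0$. Let $\hat m_t,\hat l_t,\hat q_t$ be the means of (2) under the same laws. Define
$$d_{i,t}=\sum_\omega\Big|\frac1N\sum_{j:\,\omega_{ij}=\omega}(\sigma_{j,t}-x_{j,t})\Big|,$$
$$D=N^{-1/2}+\max_{t\le\delta c}\big(\|d_t\|+|m_t-\hat m_t|+|l_t-\hat l_t|+|q_t-\hat q_t|\big).$$
Summing Theorem 1 over labels, patterns and times gives
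$$\mathbb ED^2\le Cc^{14}/N,\qquad\text{so that}\quad D\le c^8N^{-1/2}\ \text{ w.h.p.} \tag{6}$$

Let $f(h,\theta)$ and $f_2(h,\theta)$ be the means of $s$ and $s^2$ under (1). For the BEG network let $F(h,\theta;q)$ and $G(h,\theta;q)$ be their expectations at
$$\Big(h+\frac{\sqrt{\alpha q}}{a}Z,\ \theta+\frac{\sqrt{\alpha q}}{a(1-a)}Z'\Big).$$
Define
$$\Phi(m,l,q)=\mathbb E_\xi\big(\xi F/a,\ \eta G,\ G\big),\qquad F,G\text{ evaluated at }(\xi\cdot m/a,\ \eta\cdot l;\ q). \tag{7}$$
The subspace $m,l\in\mathbb Re_1$ is invariant, and on it $\Phi$ is the recursion of [5].

For the two-state network let $F(u)=\mathbb E\tanh\beta(u+\sqrt\alpha Z)$ and $\lambda=F'(0)$. Here one further order in $1/c$ is needed. Let $\tilde F$ be $F$ with $p/c$ in place of $\alpha$, and put
$$F_c(u)=\tilde F(u)-\frac{u^2}{2c}\tilde F''(u),\qquad\Psi(m)=\mathbb E_\xi[\xi F_c(\xi\cdot m)]. \tag{8}$$
The function $F_c$ is odd, and $F_c-F$ and each of its derivatives are uniformly $O(1/c)$.

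We call the patterns *regular* if they have the following three properties, each of which holds w.h.p.

(a) The site average of every monomial of degree at most 20 in the entries of $\xi_i$ is within $N^{-1/2}\ln N$ of its expectation. This follows from Hoeffding's inequality.

(b) Replacing $\mathbb E_\xi$ by the site average changes (7) or (8) by at most $N^{-1/3}$, uniformly over the bounded range of the order parameters. This follows from Hoeffding's inequality on a net of size $e^{O(p\ln N)}$.

(c) In the BEG case, the matrices with entries $cJ_{ij}^2-\alpha/a^2$, $cK_{ij}^2-\alpha/(a(1-a))^2$ and $cJ_{ij}K_{ij}$ have operator norm $o(N)$. Indeed, the variables $\sqrt cJ$ and $\sqrt cK$ on the edges of a four-cycle converge, with their moments, to independent Gaussians. So the expected trace of the fourth power of each matrix is $o(N^4)$.

Because $p=N^{o(1)}$, property (a) gives, for $k\le5$ and all $v$, $y$, $i$,
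$$\|(\xi\cdot v)^k\|\le C|v|^k,\qquad\Big|\frac1N\sum_j\xi_jy_j\Big|\le C\|y\|,\qquad\frac1N\sum_jw_{ij}^{2k}\le Cc^{-k}.$$
The first two bounds also hold for $\eta$. In the two-state case, (a) makes the products $\xi^A=\prod_{\mu\in A}\xi^\mu$ with $|A|\le5$ almost orthonormal. The operators $\Pi_k$ with kernels $N^{-1}\sum_{|A|=k}\xi_i^A\xi_j^A$, $k\le5$, therefore have norm at most 2. Moreover,
$$N^{-1}(\xi_i\cdot\xi_j)^3=[(3p-2)\Pi_1+6\Pi_3]_{ij},\qquad N^{-1}(\xi_i\cdot\xi_j)^5=[O(p^2)\Pi_1+O(p)\Pi_3+120\Pi_5]_{ij}. \tag{9}$$
The convention $J_{ii}=K_{ii}=0$ causes errors $c^{O(1)}/N$, which we absorb in $D$.

**Lemma 1.** *For regular patterns and $t+1\le\delta c$, in Euclidean norm,*
$$(m,l,q)_{t+1}=\Phi(m_t,l_t,q_t)+o(1)+O(D)\qquad\text{(BEG)},$$
$$m_{t+1}=\Psi(m_t)+O(c^{-2}+D)\qquad\text{(two-state)}.$$

*Proof.* With a fresh row, the fields of neuron $i$ are a sum of $c$ independent copies of $X=(J_{ij}\sigma_{j,t},K_{ij}\sigma_{j,t}^2)$, with $j$ uniform. Their mean is $(\xi_i\cdot m_t/a,\ \eta_i\cdot l_t)$. Following Lindeberg, we replace these copies one at a time by Gaussians $Y$ with the same mean and covariance.

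In the BEG case the replacement costs $O(c^{-1/2})$. By (c), the covariance of the sum differs from the one in (7) by $o(1)$ in the norm $\|\cdot\|$. Properties (a) and (b) give the claim.

In the two-state case put $u=\xi_i\cdot m_t$. Up to errors $N^{-1/2+o(1)}$ we have $\mathbb EX=u/c$, $\mathbb EX^2=p/c^2$ and
$$\mathbb EX^3-\mathbb EY^3=\frac{2u^3-2u+6(\Pi_3\sigma_t)_i}{c^3},\qquad\mathbb EX^4-\mathbb EY^4=\frac{2u^4-2p}{c^4}. \tag{10}$$
By (a) and (9), these differences and the fifth and sixth moments of $X$ and $Y$ are $O(c^{-3})$ in the norm $\|\cdot\|$. Taylor's formula with a sixth-order remainder gives
$$x_{i,t+1}=\mathbb E\tanh\beta(u+\sqrt vZ)+O(c^{-2})$$
in that norm, where $v=(p-u^2)/c+O(N^{-1/2+o(1)})$. Expanding in $v$ about $p/c$ yields $F_c(u)$ with a further error $O(c^{-2}(1+u^4))$. Now use (a) and (b). ∎

When $m$ is microscopic we need errors proportional to its size. These come from the symmetry $\sigma\to-\sigma$.

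**Lemma 2.** *For regular patterns and $t+1\le\delta c$,*
$$x_{i,t+1}=\Lambda_i\,\xi_i\cdot m_t/a+E_i,\qquad|\Lambda_i|\le C,\qquad\|E\|\le\epsilon_N\|x_t\|+CcD .$$
*In the BEG case, $\epsilon_N=o(1)$ and $\|\Lambda-\partial_hF(0,\eta\cdot l_t;q_t)\|\le C|m_t|+o(1)$. In the two-state case, $\epsilon_N=C/c$ and $\|(\Lambda-\lambda)\,\xi\cdot m_t\|\le C|m_t|(c^{-1}+|m_t|)$.*

*Proof.* Let $\bar X$ be $X$ with its first component reversed. Since $f$ is odd in $h$,
$$x_{i,t+1}=\tfrac12\,\mathbb E\Big[f\Big(\sum_kX_k\Big)-f\Big(\sum_k\bar X_k\Big)\Big].$$
With $U_k=\sum_{n<k}X_n+\sum_{n>k}\bar X_n$, telescoping gives
$$x_{i,t+1}=\sum_{k=1}^c\frac1N\sum_j\sigma_{j,t}\,\psi_k(J_{ij},K_{ij}),\qquad\psi_k(y,z)=\tfrac12\,\mathbb E\big[f(U_k+(y,z))-f(U_k+(-y,z))\big].$$
The linear part of $\psi_k$ produces the main term, with $\Lambda_i=c^{-1}\sum_k\mathbb E\,\partial_hf(U_k)$.

The rest of $\psi_k$ is a bounded function of $\omega_{ij}$, so in it we may replace $\sigma_{j,t}$ by $x_{j,t}$ at a total cost $Cc\,d_{i,t}$. In the BEG case this rest is a bounded multiple of $yz$ plus $O((|y|+|z|)^3)$. By (c) and (a) the two parts contribute $o(1)\|x_t\|$. In the two-state case it is a bounded multiple of $y^3$ plus $O(|y|^5)$. By (9) and (a) these contribute $O(c^{-1})\|x_t\|$.

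Finally, apply the Gaussian replacement of Lemma 1 to $U_k$, whose first component has mean at most $|\xi_i\cdot m_t|/a$ in absolute value. This gives the BEG estimate of $\Lambda$. In the two-state case, (10) gives
$$|\Lambda_i-\lambda|\le C\big(c^{-1}+|u|+c^{-2}|(\Pi_3\sigma_t)_i|\big).$$
Multiply by $u=\xi_i\cdot m_t$, and use $|u|\le\sqrt p\,|m_t|$ in the last term. ∎

### C. The first steps

Initially the overlaps are smaller than the bound (6) on $D$. We bridge the first $O(\ln c)$ steps with a central limit theorem. Except with probability $Ne^{-c/3}$, no neuron is used as an input more than $2c$ times, and we work with such wirings.

**Lemma 3.** *Let $t=O(\ln c)$, and let the law of $\sigma_{i,0}$ depend only on $\xi_i$. Condition on the wiring, or on both the wiring and the patterns. Then $W=\sqrt N(m_t-\mathbb Em_t)$ can be coupled to a centered Gaussian vector $W'$ of the same covariance so that $|W-W'|\le N^{-1/9}$ with probability $1-o(1)$.*

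*Proof.* The vector $\xi_i\sigma_{i,t}$ depends only on the patterns, initial states and thermal noise of $i$ and its ancestors within $t$ steps. The summands of $W$ thus have a dependency graph of degree $d=N^{o(1)}$, and their coordinates are $O(N^{-1/2})$. For such sums Stein's method [16] gives
$$|\mathbb Eh(W)-\mathbb Eh(W')|\le Cp^3d^2N^{-1/2}\sup|\partial^3h| ,$$
where the supremum includes all third partial derivatives. Apply this to indicators of Borel sets smoothed at scale $N^{-1/9}$. The right side is then $N^{-1/6+o(1)}$, so the Prokhorov distance is at most $N^{-1/9}$. Strassen's theorem [17] supplies the coupling. ∎

## IV. Results

### A. The fluctuation plateau of the BEG network

Let $Q=(0,l_*e_1,q_*)$ be a fixed point of $\Phi$. Its Jacobian is block diagonal. There is a $2\times2$ block for $(l^1,q)$, and the eigenvalues for $m^1$, for $m^\mu$ and for $l^\mu$ ($\mu\ge2$) are respectively
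$$\lambda_\parallel=\frac{\mathbb E[(\xi^1)^2\partial_hF]}{a^2},\qquad\lambda_\perp=\frac{\mathbb E\,\partial_hF}{a},\qquad\rho_\perp=\frac{\mathbb E\,\partial_\theta G}{a(1-a)} .$$
The derivatives are taken at $(0,\eta^1l_*;q_*)$. We start the network *at $Q$*: given the patterns, the neurons are independent, have fair signs, and are active with probabilities $G(0,\eta_i^1l_*;q_*)$.

**Theorem 2.** *Assume (3). Suppose that the $2\times2$ block has spectral radius below one, that $\rho_\perp<1$, and that $\lambda_\parallel>\max(1,\lambda_\perp)$. Start at $Q$ and let $\tau_\varepsilon$ be the first time that $|m_t|>\varepsilon$. For every sufficiently small $\varepsilon>0$,*
$$\frac{\tau_\varepsilon}{\ln N}\to\frac1{2\ln\lambda_\parallel},\qquad\sum_{\mu\ge2}\big[(m^\mu_{\tau_\varepsilon})^2+(l^\mu_{\tau_\varepsilon})^2\big]\to0$$
*in probability. The two signs of $m^1_{\tau_\varepsilon}$ are equally likely.*

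By Lemma 1, the recursion of [5] then describes any fixed number of further steps.

The hypotheses hold for small $\alpha$ at the values $a=0.8$, $T=0.6$ used in [5]. At $\alpha=0$ there is a fixed point with $0.89<l_*<0.90$. It has $\lambda_\parallel\approx1.50$, $\lambda_\perp\approx1.20$, $\rho_\perp\approx0.62$ and block eigenvalues $0$ and about $0.19$, and it persists by continuity.

The condition on $\rho_\perp$ is not automatic. At $a=0.9$, $T=1$, $\alpha=0$, the point with $l_*\approx0.82$ attracts in the single-pattern equations, but has $\rho_\perp\approx1.33$.

*Proof.* Write $m^\perp,l^\perp$ for the components with $\mu\ge2$, and put $\lambda_1=\max(1,\lambda_\perp)$. Take $\gamma>0$ so small that
$$\lambda_-:=\lambda_\parallel-2\gamma\ >\ \lambda_+:=\lambda_1+2\gamma .$$
We work with regular patterns and $D\le N^{-1/5}$.

The second derivatives of $\Phi$ near $Q$ are bounded uniformly in $p$, and the linearization contracts $(l,q)$ in a suitable norm. By Lemma 1, $(l_t,q_t)$ stays within $C\varepsilon+o(1)$ of its value at $Q$ up to time $\tau_\varepsilon$. Define
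$$X_t=|m_t^1|,\qquad Y_t=|m_t^\perp|+\vartheta\|x_t\|+c^2D .$$
Choose $\vartheta<1/2$ and $\varepsilon$ small in terms of $\gamma$. Lemma 2, property (a) and Hölder's inequality give, for $t<\tau_\varepsilon$ and large $N$,
$$|m^1_{t+1}-\lambda_\parallel m_t^1|\le\gamma(X_t+Y_t),\qquad Y_{t+1}\le\lambda_1Y_t+\gamma(X_t+Y_t). \tag{11}$$
Hence the cone $Y\le X$ is invariant. Inside it, $m^1$ keeps its sign and grows by a factor of at least $\lambda_-$ per step. Outside it, $Y$ grows by a factor of at most $\lambda_+$. In both cases $X+Y$ grows by a factor of at most $\lambda_\parallel+2\gamma$.

Let $t_0=\lceil k_0\ln c\rceil$ with $k_0$ fixed. We claim that w.h.p.
$$X_{t_0}\ge\lambda_-^{t_0}/(c\sqrt N). \tag{12}$$
To prove this, bias the initial signs so that $x_{i,0}=b_0\xi_i^1$. Let $M(b_0)$ be the resulting mean of $m^1_{t_0}$, given the patterns and the wiring. Symmetry gives $M(0)=0$. Each $\sigma_{i,t_0}$ depends on $N^{o(1)}$ initial states, so $|M''|\le N^{o(1)}$.

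Take $b_0=N^{-1/10}$. By (6), for all but a vanishing fraction of patterns and wirings, the conditional probability of $D>N^{-1/5}$ is at most $N^{-1/2}$. When $D\le N^{-1/5}$, the biased trajectory starts inside the cone, so $m^1_{t_0}\ge b_0\lambda_-^{t_0}/2$. It follows that $M'(0)\ge\lambda_-^{t_0}/3$.

The Fisher information of the initial state about $b_0$, at $b_0=0$, is at most $CN$. By the Cramér-Rao inequality, the conditional variance of $m^1_{t_0}$ in the unbiased network is at least $\lambda_-^{2t_0}/(CN)$. Lemma 3 now gives (12).

In the unbiased network, $X_0+Y_0\le Cc^{10}N^{-1/2}$ w.h.p. If the trajectory were outside the cone at time $t_0$, we would have $X_{t_0}\le Cc^{10}\lambda_+^{t_0}N^{-1/2}$. For large $k_0$ this contradicts (12). The trajectory is therefore inside the cone from $t_0$ on, and w.h.p.
$$\frac{1-o(1)}{2\ln(\lambda_\parallel+2\gamma)}\le\frac{\tau_\varepsilon}{\ln N}\le\frac{1+o(1)}{2\ln(\lambda_\parallel-2\gamma)} .$$
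These times are below $\delta c$ by (3).

Now keep $\gamma,\varepsilon$ fixed and take $\varepsilon'<\varepsilon$. By growth in the cone, $n=\tau_\varepsilon-\tau_{\varepsilon'}$ satisfies $\varepsilon'\lambda_-^n\le C$, so it is bounded in $N$. The bounds above apply to $\tau_{\varepsilon'}$ with an arbitrarily small $\gamma$ when $\varepsilon'$ is small. This proves the first limit.

The single-pattern subspace is invariant under $\Phi$. For small $\varepsilon$, Lemma 1 therefore shows that each step multiplies $|(m^\perp,l^\perp)|$ by at most $\lambda_+$, up to an additive $o(1)$. At time $\tau_\varepsilon$ this norm is at most $C\varepsilon'\lambda_+^n+o(1)$. The first term tends to zero with $\varepsilon'$, because $\lambda_+<\lambda_-$. The statement about signs follows from the symmetry $\sigma\to-\sigma$. ∎

### B. Spontaneous recall and the size of the basins

We turn to the two-state network in its retrieval phase, $\lambda>1$. The function $F_r(u)=\mathbb EF(u+rZ)$ is $f=\tanh(\beta\,\cdot)$ convolved with a centered Gaussian density $\varphi$. Hence
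$$F_r''(u)=\int_0^\infty f''(y)\,[\varphi(u-y)-\varphi(u+y)]\,dy .$$
This is negative for $u>0$ and has a negative derivative at $u=0$. Put
$$A(r)=F_r'(0),\qquad B(r)=-\tfrac13F_r'''(0)>0,\qquad R(r)=rA(r)=\mathbb E[ZF(rZ)].$$
Both $F$ and $R$ are bounded, increasing and strictly concave on $(0,\infty)$, with slope $\lambda$ at zero. They have unique positive fixed points $m_*$ and $r_*$, with slopes in $(0,1)$. Define
$$b=r_*^2B(r_*)=\frac{1-R'(r_*)}3,\qquad m_c=\sqrt{\frac{2\ln p}{(1-\lambda^{-2})N}} .$$

Given the patterns, let the initial neurons be independent with means $\kappa m_c\xi_i^1$, where $\kappa\ge0$ is fixed. The choice $\kappa=0$ is a uniformly random state. Let $\tau$ be the first time that $|m_t|_\infty\ge m_*/2$.

**Theorem 3.** *Consider the two-state network with $\lambda>1$, assume (3), and let $\kappa\ne1$.*

*(i) For every $\varepsilon>0$ there are constants $C,k$ such that the following holds w.h.p. On the interval $C\ln N\le t\le\tau-k$,*
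$$\big||m_t|-r_*\big|\le\varepsilon,\qquad|m_t|_\infty\le\varepsilon .$$
*Moreover, there are one pattern $\nu$ and one sign $s=\pm1$ such that*
$$|m_t-s\,m_*e_\nu|\le\varepsilon\qquad\text{for all }\ \tau+k\le t\le\delta c .$$

*(ii) If $\kappa>1$, then w.h.p. $\nu=1$, $s=1$ and $\tau=(1+o(1))\,p/(4b\kappa^2\ln p)$.*

*(iii) If $\kappa<1$, then w.h.p. $\nu\ne1$, and for every real $y$,*
$$\mathbb P\Big(\frac p{4b\tau}-\ln p+\frac12\ln(\pi\ln p)+\frac34\le y\Big)\to\exp(-e^{-y}).$$

*Proof.* **Step 1: the seed.** Let $t_0=\lceil11\ln c/\ln\lambda\rceil$. We compute the mean and covariance of $m_{t_0}$ given the wiring.

First take $\kappa=0$. Permuting the patterns or reversing their signs preserves the law. So the mean is zero and the covariance is $V/N$ times the identity, where
$$V=\frac1N\sum_{i,j}\mathbb E\big[\xi_i^1\sigma_{i,t_0}\,\xi_j^1\sigma_{j,t_0}\,\big|\,\text{wiring}\big].$$

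Suppose that the ancestors of $i$ form a tree and that $j$ is an input of $i$. Given $\xi_i$, the other $c-1$ contributions to the field are independent copies $J_2,\dots,J_c$ of $J_{12}$. Put $\psi(y)=\mathbb E\tanh\beta(y+J_2+\dots+J_c)$. Averaging over these contributions and then over $\xi_i$ gives
$$\mathbb E\big[\xi_i^1\sigma_{i,t+1}\,\big|\,\text{variables in the tree of }j\big]=\frac{\lambda_c}c\,\xi_j^1\sigma_{j,t},\qquad\lambda_c=\frac{c^2}p\,\mathbb E[J_{12}\psi(J_{12})]. \tag{13}$$
Since $\psi(y)=(\lambda+O(1/c))y+O(|y|^3)$, we have $\lambda_c=\lambda+O(1/c)$.

For $i\ne j$, reveal the ancestors of both neurons to depth $t_0$. Call a revealed input a coincidence if that neuron has been seen before. Two or more coincidences have probability $N^{-2+o(1)}$, and disjoint ancestor sets contribute zero to $V$.

In the remaining case two trees join at one neuron $v$, at depths $k$ and $k'$. By (13) the contribution is
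$$(\lambda_c/c)^{k+k'}\,\mathbb E[\sigma_{v,t_0-k}\,\sigma_{v,t_0-k'}].$$
If $k\ne k'$, the two spins depend on disjoint sets of initial states and noise variables. Given the patterns they are independent fair signs, and the contribution vanishes. The case $k=k'\ge1$ has probability $(1+o(1))c^{2k}/N$. Therefore
$$\mathbb EV=(1+o(1))\sum_{k=0}^{t_0}\lambda_c^{2k}=(1+o(1))\frac{\lambda^{2t_0}}{1-\lambda^{-2}} .$$
Resampling one row changes $V$ by at most $N^{-1+o(1)}$, outside an event of probability $2Ne^{-c/3}$. The Efron-Stein inequality [15] gives $V=\mathbb EV+o(1)$ w.h.p.

For $\kappa>0$, each initial spin has density $1+\kappa m_c\xi^1\sigma$ relative to a fair sign. Since the dependence is local, the entries of $N\operatorname{Cov}(m_{t_0})$ change by $N^{-1/2+o(1)}$. Expand these densities to first order and use (13) on the trees, which cover all but a fraction $N^{-1+o(1)}$ of the neurons. This gives the mean $(1+o(1))\kappa m_c\lambda^{t_0}e_1$.

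By Lemma 3 we can thus arrange that w.h.p.
$$m_{t_0}=\sqrt{V/N}\,\big(g+O(N^{-1/10})\big), \tag{14}$$
where, given the wiring, $g$ is Gaussian with identity covariance and mean $(1+o(1))\kappa\sqrt{2\ln p}\;e_1$.

Let $\Gamma=\max_\mu g_\mu^2$, attained at $\mu=\nu$. Standard facts about independent Gaussians give, w.h.p.,
$$\Gamma=(2+o(1))\max(1,\kappa^2)\ln p,\qquad\max_{\mu\ne\nu}g_\mu^2\le\Gamma-\frac1{\ln p},$$
$$|g|^2=p+O(p^{2/3}),\qquad\sum_\mu g_\mu^4=(3+o(1))p,\qquad\sum_\mu g_\mu^{10}=O(p). \tag{15}$$
If $\kappa>1$, then w.h.p. $\nu=1$ and $g_1>0$. If $\kappa<1$, then w.h.p. $\nu\ne1$, and $\Gamma/2-\ln p+\frac12\ln(\pi\ln p)$ converges to the Gumbel law. It remains to prove (i) with this $\nu$ and $s=\operatorname{sgn}g_\nu$, and to show that
$$\frac p{2b\tau}=\Gamma-\frac32+o(1). \tag{16}$$
The rest of the argument is deterministic, given regular patterns, (6), (14) and (15).

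**Step 2: growth.** Put $z_t=\|x_t\|$. While $|m_t|\le1/c$, Lemma 2 gives
$$|m_{t+1}-\lambda m_t|\le\frac Cc(|m_t|+z_t)+CcD,\qquad z_{t+1}\le C|m_t|+\frac Ccz_t+CcD .$$
By induction $z_t\le C'(|m_t|+cD)$ for a suitable $C'$. Indeed, this holds at $t=0$, and for large $c$ it implies both $z_{t+1}\le2C(|m_t|+cD)$ and $|m_t|\le|m_{t+1}|+2CcD$. Hence
$$m_{t+1}=\lambda m_t+O(|m_t|/c+cD). \tag{17}$$
In particular $|m_t|\le N^{-1/2+o(1)}$ for $t\le t_0$. By (14) we have $|m_{t_0}|\ge c^2D$, so from $t_0$ on the error in (17) is $O(|m_t|/c)$.

For $|m_t|\ge1/c$ we use Lemma 1. Write $\Psi^\mu(m)=\mathbb EF_c(m^\mu+U)$, where $U=\sum_{\mu'\ne\mu}\xi^{\mu'}m^{\mu'}$ is symmetric. Expanding this and $\mathbb EF_c'(\xi\cdot m)$ in powers of $m^\mu$ gives
$$\Psi^\mu(m)=m^\mu\big[A_m+B_m(m^\mu)^2+O((m^\mu)^4)\big], \tag{18}$$
with $A_m=\mathbb EF_c'(\xi\cdot m)$ and $B_m=-\frac13\mathbb EF_c'''(\xi\cdot m)$. Replacing the signs $\xi^\mu$ by Gaussians shows that $A_m$ and $B_m$ differ from $A(|m|)$ and $B(|m|)$ by $O(c^{-1}+|m|_\infty^2)$.

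In both ranges, therefore, for $t\ge t_0$,
$$m_{t+1}=A(|m_t|)\,m_t+O\big(|m_t|(c^{-1}+|m_t|_\infty^2)\big). \tag{19}$$
As long as $m_t/|m_t|$ is within $c^{-1/2}$ of $g/|g|$, we have $|m_t|_\infty^2=O(\ln c/c)$. Each step then turns the direction by $O(\ln c/c)$ and applies $R$ to the norm, with a relative error of the same order. By (3), the total rotation in $O(\ln N)$ steps is $O(c^{-3/5})$. At some time $t_1=O(\ln N)$ we obtain
$$|m_{t_1}|=r_*+O(\ln c/c),\qquad m_{t_1}=r_*\,g/|g|+O(c^{-3/5}).$$

The vector $\sqrt p\,m_{t_1}/r_*$ equals $(1+O(p^{-1/3}))g$ up to a Euclidean error $O(c^{-1/10})$. It satisfies (15) with the gap halved. It has the same maximizing index and sign as $g$, and its maximal square is $\Gamma+o(1)$. We rename it $g$ and restart the time at $t_1$.

**Step 3: the plateau.** Fix a small $\varepsilon_1>0$. Write $A_t,B_t$ for the coefficients in (18) at $m_t$, and define
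$$L_t=\prod_{n<t}A_n,\qquad v_t=\frac{m_t}{L_t},\qquad\Theta_t=\sum_{n<t}\frac{2B_nL_n^2}{A_n},\qquad\zeta_t=\frac{r_*^2\Theta_t}p,\qquad M_t=\max_{n\le t}|m_n|_\infty .$$
Let $t_2$ be the first time that $M_t>\varepsilon_1$, or $L_t\notin[\frac12,2]$, or $t\ge\delta c/2$. All estimates in this step are for $t\le t_2$.

The map $R$ contracts near $r_*$, and $M_0^2$ is of order $\ln c/c$. So (19) gives
$$|m_t|=r_*+O(M_t^2),\qquad A_t=1+O(M_t^2),\qquad B_t=B(r_*)+O(M_t^2). \tag{20}$$
By Lemma 1 and (18), every coordinate of $v$ satisfies
$$v_{t+1}^\mu=v_t^\mu\Big[1+\tfrac12(\Theta_{t+1}-\Theta_t)(v_t^\mu)^2+O((v_t^\mu)^4)\Big]+O(c^{-2}).$$
Coordinates with $|v_0^\mu|<p^{-3/4}$ stay below $2p^{-3/4}$, and together contribute $O(p^{-1/2})$ to $|v_t|^2$.

For any other coordinate, $|v_t^\mu|\ge|v_0^\mu|/2$, and $y_t=(v_t^\mu)^{-2}$ obeys
$$y_{t+1}=y_t-(\Theta_{t+1}-\Theta_t)+O(1/y_t)+O(c^{-2}y_t^{3/2}).$$
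The last errors sum to $O(p^{-1/4}y_0)$. Whenever $y_t\le p^{5/4}$, it decreases by at least a positive constant per step, so $\sum_t1/y_t=O(\ln p)$. Since $y_0=p/(r_*g_\mu)^2\ge p/(C\ln p)$, we conclude that
$$(v_t^\mu)^{-2}=\frac p{r_*^2g_\mu^2}\big[1-\zeta_tg_\mu^2+O(p^{-1/4})\big]. \tag{21}$$

For $\mu=\nu$ the left side is positive, so $\zeta_t\le(1+O(p^{-1/4}))/\Gamma$. The gap in (15) then gives
$$(v_t^\mu)^2\le C(\ln p)^3/p\qquad\text{for all }\mu\ne\nu. \tag{22}$$
At most $Cp/\Gamma^5$ coordinates have $g_\mu^2>\Gamma/2$. By (22), those other than $\nu$ contribute $O(\Gamma^{-2})$ to $|v_t|^2$. Expanding (21) for the rest and using (15), we find
$$\sum_{\mu\ne\nu}(v_t^\mu)^2=r_*^2\big[1+3\zeta_t+o(1/\Gamma)\big].$$
By (20), $L_t^2$ times this sum is $r_*^2+O(M_t^2)$. Hence
$$L_t^2=1-3\zeta_t+o(1/\Gamma)+O(M_t^2). \tag{23}$$

For small $\varepsilon_1$, this excludes the second way of stopping. The third is excluded because $t\le C\Theta_t=O(p/\ln p)$. So $M_{t_2}>\varepsilon_1$, and by (22) the coordinate responsible is $\nu$. Equation (21) then gives $\zeta_{t_2}=(1+O(p^{-1/4}))/\Gamma$.

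From (20) and (23),
$$\zeta_{t+1}-\zeta_t=\frac{2b}p\big[1-3\zeta_t+o(1/\Gamma)+O(M_t^2)\big].$$
Also $\sum_tM_t^2=O((\ln p)^3)$, by (22) and the steady decrease of $y_t$ for $\mu=\nu$. Dividing by the bracket and summing yields
$$t_2=\frac p{2b}\Big[\frac1\Gamma+\frac3{2\Gamma^2}+o(\Gamma^{-2})\Big]. \tag{24}$$

**Step 4: condensation.** Put $u_t=s\,m_t^\nu$, and let $r_t$ be the Euclidean norm of the other coordinates. At time $t_2$ we have $\varepsilon_1\le u\le2\varepsilon_1$, and the other coordinates are uniformly $o(1)$. By Lemma 1, (18) and the central limit theorem, they remain so for any fixed number of steps. During these steps $(u,r)$ follows, up to $o(1)$, the map
$$(u,r)\mapsto\big(F_r(u),\ rF_r'(u)\big). \tag{25}$$

Every orbit of (25) with $u>0$ converges to $(m_*,0)$. To see this, note that the orbit is bounded, and that it stays away from the origin because $\lambda>1$. Strict concavity gives $uF_r'(u)<F_r(u)$, so the ratio $r/u$ strictly decreases whenever it is positive. A positive limit of this ratio would give a limit point at which it does not decrease. Hence $r_t\to0$ and $\liminf u_t>0$. Then $u_{t+1}=F(u_t)+o(1)$ forces $u_t\to m_*$.

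The point $(m_*,0)$ is linearly stable, so the convergence is uniform on compact subsets of $\{u>0\}$. Thus $m_t$ enters any prescribed neighborhood of $s\,m_*e_\nu$ within a bounded number of steps after $t_2$.

The derivative $\mathbb E[\xi\xi^{\mathsf T}F_c'(\xi\cdot m)]$ of $\Psi$ is Lipschitz uniformly in $p$. At $s\,m_*e_\nu$ it equals $F'(m_*)+O(1/c)$ times the identity. Since $0<F'(m_*)<1$, Lemma 1 keeps the trajectory in a small ball around that point until time $\delta c$.

Together with (20) for small $\varepsilon_1$, this proves (i). In the original time, $\tau=t_1+t_2+O(1)$. Since $t_1=O(\ln N)=o(p/\Gamma^2)$ by (3), equation (24) gives (16), and (ii) and (iii) follow. ∎

## V. Conclusions

At positive temperature, the mean-field dynamics of an extremely diluted network holds for a time proportional to its connectivity, whether or not the ancestors of a neuron still form a tree. In the range (3) this is long and precise enough to follow recall from overlaps of order $N^{-1/2}$.

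Two kinds of transient result. Under the conditions of Theorem 2, the fluctuation overlap of the BEG network has already singled out one pattern, and the plateau is logarithmic in $N$. In the two-state network started at random, all patterns compete, and the selection takes a time of order $p/\ln p$. The probability that it ends in a mixture tends to zero, and the critical overlap of a random cue is $m_c$.

The proofs do not cover zero temperature or times beyond $\delta c$, and Theorems 2 and 3 require (3). We have not proved a three-state version of Theorem 3. In that case the fluctuation overlaps should contribute to the cubic term of (18), and it would be of interest to find the activities for which they bring about spontaneous recall.
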